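# The Limits of Additive Link Prediction Heuristics in the Deterministic Latent Space Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Chakrabarti and Moore explained the success of common neighbors, Adamic/Adar and path counts by bounding latent distances in terms of these scores. On $N$ nodes their bounds carry a deviation term of order $N^{-1/2}$. We determine how far this term can be reduced. We work in their deterministic model, on a torus of fixed dimension $D\ge2$ with a fixed radius $r\le 1/25$. We consider scores that are additive over the neighbors of a query node, and measure their relative root-mean-square deviation from a decreasing function of distance.

We prove three results. First, no combination of path counts, of any lengths and with any coefficients, beats $N^{-1/2}$, and neither do the usual degree weights. Second, for almost every $r$, common neighbors with weights computed from the graph attain $N^{-1/2-1/(2D)}$, up to logarithms. Third, when the deviation is averaged over all pairs, linked or not, this rate is optimal up to logarithms among all additive scores, even those designed with knowledge of the positions of the $N$ nodes.

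## 1 Introduction

Many link prediction heuristics share one form. To score a candidate $k$ for a query node, they add up one number $Q_{kl}$ for each neighbor $l$ of the query. Counting common neighbors is the simplest case. It is usually refined in one of two ways: by counting longer paths (Katz, 1953), or by weighting the common neighbors (Adamic & Adar, 2003).

(Sarkar et al., 2010) analyzed both refinements in a latent space model. They show that a score concentrates around a function of distance, and then invert that function. The deviation term is of order $N^{-1/2}$ for common neighbors (their eq. 3), for Adamic/Adar (their Lemma 4.1) and for longer paths (their Theorem 5.6). They conclude that long paths are unlikely to help when common neighbors are plentiful. Since this conclusion compares upper bounds, it leaves room for a combination of path counts whose errors cancel. It also leaves open whether any weighting can change the rate.

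We answer both questions for the deterministic model on the torus, with $D\ge2$ and $r\le1/25$ fixed. The *error* of a score is its root-mean-square deviation from a nonincreasing function of distance, divided by the drop of that function over a fixed interval. Let
$$\gamma=\frac12+\frac1{2D}.$$
Our contributions are the following.

- **Longer paths do not improve the rate.** Every score with symmetric $Q$ has error at least of order $N^{-1/2}$, even on unlinked pairs alone. This covers all ensembles of paths, so common neighbors is optimal among them up to a constant. The bound extends to the usual degree weights (Theorem 3.2).
- **Weights do.** For almost every $r$, one linear system gives node weights for which weighted common neighbors has error at most $N^{-\gamma}\log^4N$. The same bound holds for all estimated distances up to $3r/2$, and for the excess distance of the predicted link (Theorem 4.5). In the plane the exponent is $3/4$.
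- **No additive score improves this exponent.** With linked and unlinked pairs both counted, every $Q$ gives error at least of order $N^{-\gamma}\log^{-3/2}N$ (Theorem 5.3).

Section 2 reviews earlier work and defines the model. Sections 3, 4 and 5 prove the three results, and Section 6 discusses their scope. Two Fourier estimates are proved in the appendix.

## 2 Review of Previous Work and the Model

### 2.1 Link Prediction and Distance Estimation

The bounds of (Sarkar et al., 2010) have been extended to models with node features (Mao et al., 2024) and to hyperbolic space (Shi & Meyer, 2026). The latter paper optimizes over weights that are functions of degree, and arrives at the resource allocation index of (Zhou et al., 2009). (Arias-Castro et al., 2021) estimate latent distances by graph distances. The closest upper bound that we know for our model is due to (Dani et al., 2022). For a fixed radius in the unit square, their Theorem 3.6 estimates distances comparable to $r$ within $O(\sqrt{\log N/N})$, using unweighted counts. We know of no earlier lower bound covering all ensembles of paths.

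We borrow ideas from several areas.

The exponent $\gamma$ is the classical one for the discrepancy of balls (Beck, 1987; Montgomery, 1994). There, zeros of Bessel functions obstruct lower bounds for a single radius; see (Brandolini et al., 2024). We must handle a single radius, signed coefficients and an unknown target function together. We do so with an uncertainty principle for random sets, in the spirit of (Tropp, 2008). (Mao & Xu, 2025) prove a related saturation bound for shallow networks with well-separated centers on the sphere.

Our weights are an instance of control variates fitted by regression (Portier & Segers, 2019), with regularization and sample splitting as in (Oates et al., 2017). The use of matrix Chernoff bounds for least squares follows (Cohen et al., 2013). In our setting the sample points are hidden, so the control variates must be read off the graph.

### 2.2 The Latent Space Model and Additive Scores

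Fix $D\ge2$ and $0<r\le1/25$. The positions $x_1,\dots,x_N$ are independent and uniform on the torus $\mathbb R^D/\mathbb Z^D$, with distance $|x-y|$. Let $K(x)=\mathbf 1\{0<|x|\le r\}$. The adjacency matrix is $\mathbf M_{kl}=K(x_k-x_l)$.

Write $V=\int K$, and let $A(d)$ be the volume of the intersection of two balls of radius $r$ whose centers are at distance $d$. Put $s=(D+1)/2$ and $L=\log N$. Positive constants $c,C$ may depend on $D$ and $r$, and "w.h.p." means with probability tending to one. For $v\in\mathbb R^n$ we write $\|v\|_n^2=n^{-1}\sum v_l^2$.

**Connection to link prediction.** A query node arrives at a uniform position $y$ and reveals its links. An *additive score* is a function
$$S(y,k)=b_k+\sum_l Q_{kl}\,K(y-x_l).$$
The real numbers $b_k,Q_{kl}$ do not depend on $y$. In our lower bounds they may depend arbitrarily on $x_1,\dots,x_N$.

We call $S$ *reversible* for a nonzero $w\in\mathbb R^N$ if $w_kQ_{kl}=w_lQ_{lk}$ for all $k,l$. Here are some examples, with degrees and paths taken in the graph before the query arrives.

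| Heuristic | $Q_{kl}$ | $w_k$ |
|---|---|---|
| Common neighbors | $\mathbf M_{kl}$ | $1$ |
| Simple $\ell$-hop paths | number of simple $(\ell-1)$-hop paths from $l$ to $k$ | $1$ |
| Katz and other walk ensembles | $\sum_t c_t(\mathbf M^t)_{kl}$ | $1$ |
| Adamic/Adar | $\mathbf M_{kl}/\log\deg(l)$ | $1/\log\deg(k)$ |
| Resource allocation | $\mathbf M_{kl}/\deg(l)$ | $1/\deg(k)$ |
| PageRank from the query's neighbors | $\sum_t c_t\,P(\text{a random walk from } l \text{ is at } k \text{ at time } t)$ | $1/\deg(k)$ |

A *profile* is a nonincreasing $F:[0,\infty)\to\mathbb R$ with $\Delta_F=F(3r/2)-F(2r)>0$. The error of a score is
$$\operatorname{err}(S)=\inf_F\ \frac1{\Delta_F}\left(\frac1N\sum_k\int\big(S(y,k)-F(|y-x_k|)\big)^2\,dy\right)^{1/2}.$$
Up to the factor $r/2$, this is the deviation of the score divided by the mean slope of its profile on $[3r/2,2r]$. Shifting $S$ or multiplying it by a positive constant leaves it unchanged. Restricting each integral to $|y-x_k|>r$ defines the error on unlinked pairs, $\operatorname{err}^\circ(S)\le\operatorname{err}(S)$.

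Given $y$ and $x_k$, the number of common neighbors is binomial with parameters $N-1$ and $A(|y-x_k|)$. Its error is therefore $O_P(N^{-1/2})$.

### 2.3 Standard Estimates

The Fourier coefficients of $K$ are $\lambda_0=V$ and $\lambda_\xi=(r/|\xi|)^{D/2}J_{D/2}(2\pi r|\xi|)$ for $\xi\in\mathbb Z^D\setminus\{0\}$. Let $\mathcal Z$ be the set of positive zeros of $J_{D/2}$. They are simple, and the $j$-th equals $(j+\frac{D-1}4)\pi+O(1/j)$. The asymptotics of $J_{D/2}$ and its derivative give, for $\xi\ne0$,
$$c\,|\xi|^{-s}\operatorname{dist}(2\pi r|\xi|,\mathcal Z)\le|\lambda_\xi|\le C|\xi|^{-s},\tag{1}$$
uniformly for $r$ in compact subsets of $(0,1/25]$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\beta$, with $EX=\mu I$. Then for $t\ge2\mu$,
$$P[\lambda_{\min}(X)\le\mu/2]\le d\,e^{-\mu/(8\beta)},\qquad P[\lambda_{\max}(X)\ge t]\le d\,e^{-t/(8\beta)}.\tag{2}$$

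We also use the moment form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). If $Y$ is a sum of independent variables bounded in absolute value by $\beta$, then for $p\ge2$,
$$(E|Y-EY|^p)^{1/p}\le C\big(\sqrt{p\operatorname{var}Y}+p\beta\big).\tag{3}$$

## 3 Estimators using Paths of Any Length

A path can be read in either direction. We show that this symmetry forces a score to inherit the fluctuations in the density of nodes.

Call an integer $m$ *admissible* if $2r<1/m<5r/2$. Since $r\le1/25$, there are at least two admissible integers. For such an $m$, let $\chi(y)=e^{-2\pi i m y_1}$ and $\mu_w=N^{-1}\sum_kw_k\chi(x_k)$.

**Lemma 3.1** *For any positions and any admissible $m$, every additive score that is reversible for $w$ satisfies* $\operatorname{err}^\circ(S)\ge c\,|\mu_w|/\|w\|_N$.

**Proof:** Let $T(x,y)=N^{-1}\sum_kw_kK(x-x_k)S(y,k)$. By reversibility, $T(x,y)=T_1(x)+T_2(x,y)$ with $T_2$ symmetric.

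Put $u=e_1/m$, so that $\chi(y+u)=\chi(y)$. The functions $T_1(y+u)$ and $T_1(y-u)$ have the same integral against $\chi$. So do $T_2(y-u,y)$ and $T_2(y,y+u)=T_2(y+u,y)$. With $\kappa(z)=K(z+u)-K(z-u)$, we obtain
$$0=\int\big(T(y+u,y)-T(y-u,y)\big)\chi(y)\,dy=\frac1N\sum_kw_k\int\kappa(y-x_k)S(y,k)\chi(y)\,dy.$$

Fix a profile $F$, and let $\epsilon$ be the root-mean-square deviation of $S$ from $F$ on unlinked pairs. The function $\kappa$ vanishes on $|z|\le r$, because $|u|>2r$. Substituting $S=F+(S-F)$ and applying Cauchy–Schwarz gives
$$|\mu_w|\,\left|\int\kappa(z)F(|z|)\chi(z)\,dz\right|\le\sqrt{2V}\,\|w\|_N\,\epsilon.$$
The second factor on the left is the absolute value of
$$2\int_{|v|\le r,\ v_1>0}\big(F(|u-v|)-F(|u+v|)\big)\sin(2\pi mv_1)\,dv.$$
The sine is positive since $mr<1/2$, and the difference is nonnegative. In a fixed neighborhood of $v=re_1$ we have $|u-v|\le3r/2$ and $|u+v|\ge2r$, so the difference there is at least $\Delta_F$. Hence the integral is at least $c\Delta_F$. ■

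**Theorem 3.2** *Fix real $\theta,\theta'$ and $\delta>0$, and let $w_k=\deg(k)^\theta(\log\deg(k))^{\theta'}$. There is $c'>0$ such that, for large $N$ and with probability at least $1-\delta$, all additive scores reversible for $w$ satisfy*
$$\operatorname{err}^\circ(S)\ge c'N^{-1/2}.$$
*The case $\theta=\theta'=0$ covers all symmetric $Q$ at once.*

**Proof:** Let $t_k=\deg(k)/((N-1)V)-1$. Then $\|t\|_N=O_P(N^{-1/2})$ and $\max_k|t_k|=o_P(1)$. After rescaling $w$ by a constant, $w_k=1+\theta t_k+o_P(1)|t_k|$ uniformly in $k$. In particular $\|w\|_N\to1$ in probability.

Write $\lambda=\lambda_{me_1}$ and $\mu_1=N^{-1}\sum_k\chi(x_k)$. Then
$$\frac1N\sum_kt_k\chi(x_k)-\frac\lambda V\mu_1=\frac1{N(N-1)V}\sum_{k\ne l}\Big[(K(x_k-x_l)-V)\chi(x_k)-\lambda\chi(x_l)\Big].$$
The bracket is bounded and integrates to zero in each variable separately, so the right side has second moment $O(N^{-2})$. Thus
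$$\mu_w=(1+\theta\lambda/V)\,\mu_1+o_P(N^{-1/2}).$$

Now $\lambda=\int_{|v|\le r}\cos(2\pi mv_1)\,dv$ is strictly decreasing in $m$ while $mr<1/2$. We can therefore choose an admissible $m$ with $1+\theta\lambda/V\ne0$. The real part of $\sqrt N\mu_1$ converges in law to a normal variable of variance $1/2$. Lemma 3.1 completes the proof. ■

**Observations.** The constant does not depend on the lengths of the paths or on their coefficients. The coefficients may be negative, and may be tuned using the true positions.

## 4 Estimators using Weighted Common Neighbors

Lemma 3.1 indicates what a better weighting has to do. It must cancel the fluctuations in the density of nodes.

**Motivating Example.** Suppose the positions were known. Cut the torus into cubes of side $h$, slightly larger than $N^{-1/D}$, and let the nodes of each cube share its volume equally. When we sum these weights over the common neighbors of a pair, only the $O(h^{1-D})$ cubes on the boundary of the intersection contribute any error. Each contributes variance $O(h^D/N)$, for a standard deviation of about $\sqrt{h/N}\approx N^{-\gamma}$.

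The graph does not show us these cubes. It does show the contents of $N$ balls, each of known volume $V$, and we use those instead.

**The weights.** Let $n=\lfloor N/3\rfloor$. Choose disjoint sets $I_1,I_2,I_3$ of $n$ nodes each, independently of the positions. Put
$$h=(L^2/N)^{1/D},\qquad\tau=h^s.$$
Let $B$ be the $I_2\times I_3$ block of $\mathbf M/n$. For $j\in I_3$, let $z_j=n^{-1}\sum_{l\in I_1}\mathbf M_{jl}-V$. Define
$$w=1\ \text{on }I_1,\qquad w=-B(B^{\top}B+\tau^2I)^{-1}z\ \text{on }I_2,\qquad w=0\ \text{elsewhere}.\tag{4}$$
This uses only the graph, $D$ and $r$, and takes $O(N^3)$ arithmetic operations.

Write $W(f)=n^{-1}\sum_lw_lf(x_l)$ and $f_{x,y}=K(\cdot-x)K(\cdot-y)$. Our score is $S^*(y,k)=W(f_{x_k,y})$, the total weight of the common neighbors divided by $n$. It is additive, with $Q_{kl}=\mathbf M_{kl}w_l/n$. For two existing nodes we write $S^*_{ij}=W(f_{x_i,x_j})$.

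Since $\int f_{x,y}=A(|x-y|)$, we need to bound $W(f)-\int f$. For $a\in\mathbb R^{I_3}$ let
$$g_a(x)=\frac1n\sum_{j\in I_3}a_jK(x-x_j),\qquad R_f(a)=\|f-g_a\|_2^2+\tau^2\|a\|_n^2.$$
Let $\Lambda=\mathbb Z^D\cap[-1/h,1/h]^D$. Let $\mathcal E_3$ be the event that both of the following hold:

(i) every shell $\{x':\big||x'-x|-r\big|\le h\}$ contains at most $Cnh$ nodes of $I_3$;

(ii) $\frac12\|\phi\|_2^2\le n^{-1}\sum_{j\in I_3}|\phi(x_j)|^2\le2\|\phi\|_2^2$ for every trigonometric polynomial $\phi$ with frequencies in $\Lambda$.

This event holds w.h.p. For (i), apply the Chernoff bound to shells of twice the width centered on an $h$-net. For (ii), apply (2) with $\mu=1$ and $\beta=|\Lambda|/n=O(L^{-2})$.

**Lemma 4.1** *On $\mathcal E_3$, for all bounded $f$ and all $a$,* $\ \|f-g_a\|_\infty^2\le C\big(\|f\|_\infty^2+h^{-D}R_f(a)\big)$.

**Proof:** If $|x'-x|\le h$, then $K(x-x_j)\ne K(x'-x_j)$ for at most $Cnh$ indices $j$, by (i). By Cauchy–Schwarz,
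$$|g_a(x)-g_a(x')|\le Ch^{1/2}\|a\|_n=Ch^{-D/2}\tau\|a\|_n.$$
The average of $|g_a(x')|$ over $|x'-x|\le h$ is at most $\|f\|_\infty+Ch^{-D/2}\|f-g_a\|_2$. Adding the two bounds controls $|g_a(x)|$, and the claim follows. ■

Define
$$\omega_\xi=\frac{\tau^2}{\lambda_\xi^2+\tau^2},\qquad Z(f)=\sum_{\xi\in\Lambda}\omega_\xi|\hat f(\xi)|^2+\sum_{\xi\notin\Lambda}|\hat f(\xi)|^2.$$

**Lemma 4.2** *On $\mathcal E_3$, every real $f\in L^2$ satisfies* $\min_aR_f(a)\le CZ(f)$.

**Proof:** Let $\hat\phi(\xi)=\hat f(\xi)\lambda_\xi/(\lambda_\xi^2+\tau^2)$ on $\Lambda$, and $\hat\phi=0$ elsewhere. Parseval's identity gives
$$\|f-K*\phi\|_2^2+\tau^2\|\phi\|_2^2=Z(f).$$

Put $\tilde a(\xi)=n^{-1}\sum_ja_je^{-2\pi i\xi\cdot x_j}$, so that $\hat g_a(\xi)=\lambda_\xi\tilde a(\xi)$. The map $a\mapsto\tilde a|_\Lambda$ on complex vectors is the adjoint of the sampling map in (ii). It therefore has norm at most $\sqrt2$, and a right inverse of norm at most $\sqrt2$. Choose $a$ with $\tilde a=\hat\phi$ on $\Lambda$ and $\|a\|_n^2\le2\|\phi\|_2^2$. As $\phi$ is real and $\Lambda=-\Lambda$, we may replace $a$ by its real part.

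Multiplying the $a_j$ by phases shows that $\sum|\tilde a(\xi)|^2\le2\|a\|_n^2$ over every translate of $\Lambda$. Tile $\mathbb Z^D$ by the translates $\Lambda+(2\lfloor1/h\rfloor+1)\nu$, with $\nu\in\mathbb Z^D$. On a tile with $\nu\ne0$, (1) gives $\lambda_\xi^2\le C\tau^2|\nu|^{-D-1}$, which is summable in $\nu$. Hence $\|g_a-K*\phi\|_2^2\le C\tau^2\|a\|_n^2$, and $R_f(a)\le CZ(f)$. ■

Let
$$\hat R_f(a)=\frac1n\sum_{l\in I_2}(f-g_a)(x_l)^2+\tau^2\|a\|_n^2,$$
and let $\mathcal E_2$ be the event that $\hat R_0(a)\ge R_0(a)/2$ for all $a$.

Given positions of $I_3$ in $\mathcal E_3$, the quadratic forms $g_a(x_l)^2+\tau^2\|a\|_n^2$, for $l\in I_2$, are independent with mean $R_0$. By Lemma 4.1 each is at most $Ch^{-D}R_0$. Applying (2) in the inner product defined by $R_0$ shows that $\mathcal E_2$ fails with probability at most $ne^{-cL^2}$.

**Lemma 4.3** *Condition on positions of $I_3$ in $\mathcal E_3$, and on the positions of at most two other nodes. Let $f$ take values in $[0,1]$ and be determined by these positions. Then for $p\ge2$,*
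$$\Big(E\,\mathbf 1_{\mathcal E_2}\big|W(f)-{\textstyle\int}f\big|^p\Big)^{1/p}\le Cp^{3/2}\sqrt{\frac{Z(f)+1/n}{n}}.$$

**Proof:** The minimizer of $\hat R_f$ is $\hat a=(B^\top B+\tau^2I)^{-1}B^\top f|_{I_2}$. By (4),
$$W(f)=\frac1n\sum_{l\in I_1}f(x_l)-\frac1n\sum_{j\in I_3}\hat a_jz_j.$$
With $\varphi=f-g_{\hat a}$, the definition of $z$ turns this into
$$W(f)-\int f=\frac1n\sum_{l\in I_1}\varphi(x_l)-\int\varphi.\tag{5}$$

Let $a^*$ minimize $R_f$, and put $Z'=Z(f)+1/n$. Expanding each quadratic around its minimizer gives, on $\mathcal E_2$,
$$R_f(\hat a)-R_f(a^*)=R_0(\hat a-a^*)\le2\hat R_0(\hat a-a^*)\le2\hat R_f(a^*).$$
Since $h^{-D}\le n$, Lemmas 4.1 and 4.2 give $R_f(a^*)\le CZ'$ and $\|f-g_{a^*}\|_\infty^2\le CnZ'$. So $\hat R_f(a^*)$ is a sum of independent nonnegative terms, each at most $CZ'$. Its mean, including the conditioned terms, is at most $CZ'$, and hence its variance is at most $CZ'^2$. By (3),
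$$\big(E\,\mathbf 1_{\mathcal E_2}R_f(\hat a)^p\big)^{1/p}\le CpZ'.\tag{6}$$

Now condition on $I_2$ as well, which fixes $\varphi$. With $R=R_f(\hat a)+1/n$, we have $\|\varphi\|_2^2\le R$ and $\|\varphi\|_\infty^2\le CnR$. By (3), the conditional $p$-th moment norm of (5) is at most $Cp\sqrt{R/n}$. This includes the conditioned nodes of $I_1$, which contribute at most $4\|\varphi\|_\infty/n$. Averaging over $I_2$ with (6) proves the lemma. ■

It remains to bound $Z(f_{x,y})$. Counts in balls reveal little about frequencies at which $\lambda_\xi$ nearly vanishes. For almost every radius these frequencies are harmless.

**Lemma 4.4** *For Lebesgue-almost every $r\in(0,1/25]$ and all large $N$:*

*(a) $\int Z(f_{x,y})\,dy\le ChL^3$ for every $x$;*

*(b) $Z(f_{x,y})\le ChL^3$ whenever $|x-y|\le3r/2$.*

The proof is in the appendix.

Let $d_{ij}=|x_i-x_j|$. For a node $i$, let $d_{OPT}$ be the distance to its closest non-neighbor, and $d_{MAX}$ the distance to a non-neighbor $j\ne i$ that maximizes $S^*_{ij}$.

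**Theorem 4.5** *For almost every $r\in(0,1/25]$, the following hold w.h.p.*

*(a) $\operatorname{err}(S^*)\le N^{-\gamma}\log^4N$.*

*(b) For all pairs with $d_{ij}\le3r/2$, clipping $S^*_{ij}$ to $[0,V]$ and inverting $A$ on $[0,2r]$ recovers $d_{ij}$ within $N^{-\gamma}\log^4N$.*

*(c) For every node, $d_{MAX}\le d_{OPT}+N^{-\gamma}\log^4N$.*

**Proof:** Note that $1/n\le h$ and $hL^3/n\le CN^{-2\gamma}L^4$. Apply Lemma 4.3 with $p=2$ to $f_{x_k,y}$, and integrate over $y$ using Lemma 4.4(a). For each $k$ this gives
$$E\,\mathbf 1_{\mathcal E_2\cap\mathcal E_3}\int\big(S^*(y,k)-A(|y-x_k|)\big)^2dy\le CN^{-2\gamma}L^4.$$
Since $A$ is a profile, averaging over $k$ and applying Markov's inequality proves (a).

Next apply Lemma 4.3 with $p=L$ to $f_{x_i,x_j}$. A variable exceeds $e^3$ times its $p$-th moment norm with probability at most $N^{-3}$. Hence w.h.p. all pairs satisfy
$$|S^*_{ij}-A(d_{ij})|\le CL^{3/2}\sqrt{(Z(f_{x_i,x_j})+1/n)/n}.$$
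This is $o(1)$ for every pair, because $Z\le1$. For $d_{ij}\le3r/2$ it is at most $\epsilon=CN^{-\gamma}L^{7/2}$, by Lemma 4.4(b). As $A'\le-c$ on $[0,7r/4]$, part (b) follows.

W.h.p. every node has $d_{OPT}\le5r/4$. Then $A(d_{MAX})\ge A(5r/4)-o(1)$, so $d_{MAX}\le3r/2$. It follows that $A(d_{OPT})-A(d_{MAX})\le2\epsilon$, which gives (c). ■

**Observations.** Theorem 3.2 of (Sarkar et al., 2010) bounds $d_{MAX}-d_{OPT}$ by a quantity of order $N^{-1/(2D)}$. Using the slope of $A$ in their argument improves this to $N^{-1/2}$, up to logarithms. Part (c) is smaller than both by a power of $N$.

## 5 The General Additive Case

We now drop reversibility and allow any $Q$. A profile is unchanged when the query is reflected through the candidate, so an accurate score has a small odd part. We show that a small odd part forces the coefficients of the score to be small, and the score is then nearly constant on non-neighbors.

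The difficulty lies in the frequencies that $K$ nearly annihilates. For $0<\vartheta<1$ let
$$\Gamma=\{\xi\in\mathbb Z^D:\ |\lambda_\xi|<\vartheta(1+|\xi|)^{-s}\}.$$

**Lemma 5.1** *For every $r$ and all $T\ge1$,* $\ \#\{\xi\in\Gamma:|\xi|\le T\}\le C(\vartheta+T^{-1/3})T^D$.

The proof is in the appendix.

**Lemma 5.2** *Let $x_1,\dots,x_{N-1}$ be independent and uniform. W.h.p., all $q\in\mathbb R^{N-1}$ satisfy*
$$\sum_l|q_l|\le CN^\gamma L^{3/2}\,\Big\|\sum_lq_l\big(K(\cdot-x_l)-K(\cdot+x_l)\big)\Big\|_2.$$

**Proof:** Let $\sigma$ be the signed measure with mass $q_l$ at $x_l$ and $-q_l$ at $-x_l$. The norm on the right is $\|K*\sigma\|_2$.

Choose $\rho_0=cN^{-1/D}$ so that $2N$ balls of radius $\rho_0$ have total volume at most $1/8$. Below, $\rho$ ranges over $\rho_0,\rho_0/2,\rho_0/4,\dots$. The first two steps establish events that do not depend on $q$.

*Step 1: spacings.* Let $\delta_l$ be the minimum of $\rho_0$ and the distance from $x_l$ to the nearest other point among $\pm x_1,\dots,\pm x_{N-1}$. Each of $2x_l$ and $x_l\pm x_j$, for $j\ne l$, is uniform. So $P[\delta_l<t]\le CNt^D$ for $t\le\rho_0$. Since $D\ge2$,
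$$E[1/\delta_l]\le\frac1{\rho_0}+CN\int_0^{\rho_0}t^{D-2}dt\le CN^{1/D}.$$
By Markov's inequality and a union bound, w.h.p.
$$\sum_l1/\delta_l\le N^{2\gamma}L\qquad\text{and}\qquad\min_l\delta_l\ge N^{-2}.\tag{7}$$

*Step 2: an uncertainty principle.* Take $\vartheta=c_1/L$, and let $\Gamma_\rho=\{\xi\in\Gamma:|\xi|\le C_1/\rho\}$. The constant $C_1\ge1$ is fixed in Step 3 and depends only on $D$. By Lemma 5.1, $\rho^D|\Gamma_\rho|\le C\vartheta$ for large $N$.

On trigonometric polynomials $\phi$ with frequencies in $\Gamma_\rho$, consider the independent quadratic forms
$$\int_{|x-x_l|\le\rho}|\phi|^2+\int_{|x+x_l|\le\rho}|\phi|^2.$$
Their sum has mean $\mu\|\phi\|_2^2$ with $\mu\le1/8$. Each is at most $C\vartheta\|\phi\|_2^2$, because $\|\phi\|_\infty^2\le|\Gamma_\rho|\,\|\phi\|_2^2$.

For $\rho\ge N^{-3}$ the dimension is $O(N^{3D})$. If $c_1$ is small enough, (2) shows that the sum has norm at most $1/4$, except with probability $1/N$. There are $O(L)$ such scales, so w.h.p. this holds at all of them.

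Suppose $g$ is supported within distance $\rho$ of the points $\pm x_l$, and let $\phi$ be its projection onto the frequencies $\Gamma_\rho$. Then $\|\phi\|_2^2=\langle g,\phi\rangle\le\frac12\|g\|_2\|\phi\|_2$. Thus
$$\sum_{\xi\in\Gamma_\rho}|\hat g(\xi)|^2\le\tfrac14\|g\|_2^2\qquad(N^{-3}\le\rho\le\rho_0).\tag{8}$$

*Step 3: an energy summed over scales.* Fix a smooth $\psi\ge0$ on $\mathbb R^D$, supported in $|x|\le1/4$, with integral one. Let $\psi_\rho(x)=\psi(x/\rho)$, and define
$$H=\sum_\rho\rho^{1-D}\|\sigma*\psi_\rho\|_2^2=\sum_\rho\sum_\xi\rho^{D+1}|\hat\psi(\rho\xi)|^2\,|\hat\sigma(\xi)|^2.\tag{9}$$
For $\rho\le\delta_l$, the bump at $x_l$ meets no other bump, and it contributes $\rho q_l^2\|\psi\|_2^2$. Hence $H$ is finite, and
$$H\ge c\sum_lq_l^2\delta_l.\tag{10}$$

Let $v(\xi)=\sum_\rho\rho^{D+1}|\hat\psi(\rho\xi)|^2$. Since $\hat\psi$ decays rapidly, $v(\xi)\le C(1+|\xi|)^{-2s}$ for all $\xi$. Since $\hat\psi(0)=1$, also $v(\xi)\ge c|\xi|^{-2s}$ for $|\xi|\ge1/\rho_0$. We now bound three groups of terms in the double sum (9).

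- Terms with $\rho<N^{-3}$ total at most $CN^{-3}\sum q_l^2\le CH/N$, by (7) and (10).
- Terms with $\rho|\xi|>C_1$ occur only for $|\xi|\ge1/\rho_0$. Their contribution to $v(\xi)$ is at most $CC_1^{-1}|\xi|^{-2s}$. Fix $C_1$ so that this is at most $v(\xi)/4$. These terms then total at most $H/4$.
- Terms with $\rho\ge N^{-3}$ and $\xi\in\Gamma_\rho$ total at most $H/4$, by (8) applied to $g=\sigma*\psi_\rho$.

Every term with $\xi\in\Gamma$ belongs to one of these groups. So for large $N$,
$$\frac H3\le\sum_{\xi\notin\Gamma}v(\xi)|\hat\sigma(\xi)|^2\le\frac C{\vartheta^2}\sum_\xi\lambda_\xi^2|\hat\sigma(\xi)|^2\le CL^2\|K*\sigma\|_2^2.$$
Finally, Cauchy–Schwarz, (7) and (10) give
$$\Big(\sum_l|q_l|\Big)^2\le\Big(\sum_lq_l^2\delta_l\Big)\Big(\sum_l1/\delta_l\Big)\le CN^{2\gamma}L^3\|K*\sigma\|_2^2.\qquad■$$

**Theorem 5.3** *For every $r\in(0,1/25]$, w.h.p. all additive scores satisfy*
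$$\operatorname{err}(S)\ge c\,N^{-\gamma}(\log N)^{-3/2}.$$

**Proof:** Call $k$ *good* if the conclusion of Lemma 5.2 holds for the points $x_l-x_k$, $l\ne k$. Each $k$ is good with the same probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of the nodes are good.

Fix a score $S$, a profile $F$ and a good $k$, and translate so that $x_k=0$. Let $\epsilon_k=\|S(\cdot,k)-F(|\cdot|)\|_2$. The offset and the term $l=k$ cancel in
$$S(y,k)-S(-y,k)=\sum_{l\ne k}Q_{kl}\big(K(y-x_l)-K(y+x_l)\big).$$
Since $F(|y|)$ is even, this function has norm at most $2\epsilon_k$. Lemma 5.2 yields
$$\sum_{l\ne k}|Q_{kl}|\le CN^\gamma L^{3/2}\epsilon_k.$$

For $|y|>r$ we have $|S(y,k)-b_k|\le\sum_{l\ne k}|Q_{kl}|$. The average of $S(\cdot,k)$ over $r<|y|\le3r/2$ is at least $F(3r/2)-C\epsilon_k$. Its average over $2r\le|y|\le3r$ is at most $F(2r)+C\epsilon_k$. Therefore
$$\Delta_F\le2\sum_{l\ne k}|Q_{kl}|+C\epsilon_k\le CN^\gamma L^{3/2}\epsilon_k.$$
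Squaring and summing over the good nodes proves the theorem. ■

## 6 Summary and Discussion

In the deterministic model on the torus, with $D\ge2$ and for almost every fixed $r\le1/25$, the least error of an additive score is $N^{-1/2-1/(2D)}$ up to logarithms. Weighted common neighbors attain it, so paths of length two suffice. Unweighted paths of any length, and the usual degree weights, cannot beat $N^{-1/2}$. This turns the conclusion of (Sarkar et al., 2010) about long paths into a lower bound, and shows that weighting can improve their rate by a power of $N$.

The results have the following limits.

- Both lower bounds concern deviation from one profile shared by all queries. They are not lower bounds on ranking loss, and they do not cover non-additive scores such as the Jaccard coefficient.
- Theorem 5.3 counts linked pairs in the error, whereas Theorem 3.2 does not need them.
- Theorem 4.5 excludes a null set of radii, and its constants depend on $r$.
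- We have not treated shrinking radii, distinct radii or non-deterministic links.

## 7 Appendix

**Proof of Lemma 4.4.** Write $f=f_{x,y}$. The frequency $\xi=0$ contributes at most $C\tau^2\le Ch$ to $Z(f)$.

*High frequencies.* We have $\|f(\cdot+v)-f\|_2^2\le C|v|$. For $\xi\notin\Lambda$, the average of $|e^{2\pi i\xi\cdot v}-1|^2$ over $v\in[-h,h]^D$ is at least $2(1-\frac1{2\pi})$. Parseval's identity then gives $\sum_{\xi\notin\Lambda}|\hat f(\xi)|^2\le Ch$.

*The choice of $r$.* Treat $h\le1/2$ as a free parameter, with $\tau=h^s$, and put
$$Y_h(r)=\sum_{\xi\in\Lambda\setminus\{0\}}|\xi|^{-D}(h|\xi|)^{-s}\,\omega_\xi.$$
Fix $r_0>0$, and let $\epsilon=(h|\xi|)^s$. By (1), for $r\in[r_0,1/25]$,
$$\omega_\xi\le\frac{\epsilon^2}{c\operatorname{dist}(2\pi r|\xi|,\mathcal Z)^2+\epsilon^2}.$$
Only $O(|\xi|)$ zeros are relevant in this range, and each contributes $O(\epsilon/|\xi|)$ to the integral over $r$. Thus $\int\omega_\xi\,dr\le C\epsilon$, and $\int Y_h\,dr\le C\log(1/h)$.

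It follows that $\sum_{j\ge1}j^{-3}Y_{2^{-j}}(r)$ is integrable on $[r_0,1/25]$. As $r_0$ is arbitrary, this sum is finite for almost every $r$. Fix such an $r$. For $2^{-j}\le h<2^{1-j}$ we have $Y_h\le CY_{2^{-j}}$, so our value of $h$ satisfies $Y_h\le CL^3$.

Let $\Lambda_T=\{\xi\in\Lambda:T\le|\xi|<2T\}$, for $T=1,2,4,\dots$ up to $\sqrt D/h$. Then
$$\sum_{\xi\in\Lambda_T}\omega_\xi\le CL^3T^D(hT)^s.\tag{11}$$
Since $s>1$, summing over $T$ gives
$$\sum_{\xi\in\Lambda\setminus\{0\}}|\xi|^{-D-1}\omega_\xi\le CL^3h^s\sum_TT^{s-1}\le CL^3h.\tag{12}$$

*Part (a).* Expand both factors of $f_{x,y}$ in Fourier series and apply Parseval's identity in $y$:
$$\int|\hat f_{x,y}(\xi)|^2dy=\sum_\zeta\lambda_\zeta^2\lambda_{\xi-\zeta}^2\le C|\xi|^{-D-1}.$$
The inequality holds because one of $\zeta$ and $\xi-\zeta$ has norm at least $|\xi|/2$, and $\sum\lambda_\zeta^2=V$. Now use (12).

*Part (b).* Let $\xi'$ be the component of $\xi$ orthogonal to $x-y$. If $x=y$, use any axis. We claim that
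$$|\hat f(\xi)|\le C|\xi|^{-s}+C|\xi|^{-2}(1+|\xi'|)^{-(D-2)/2}.\tag{13}$$

We use two facts from (Stein, 1993, Chapter VIII). First, a smooth density on a sphere in $\mathbb R^D$ has Fourier transform $O(|\xi|^{-(D-1)/2})$. Second, by van der Corput's lemma, $\int e^{it\Phi}a$ over a bounded interval is $O(t^{-1/2}\|a\|_{C^1})$ if $|\Phi''|\ge c$. It is $O(t^{-1}\|a\|_{C^1})$ if $\Phi'$ is monotone and $|\Phi'|\ge c$.

The intersection of the two balls is bounded by two spherical caps of polar angle $\theta_0\in[\arccos\frac34,\frac\pi2]$. By the divergence theorem, $\hat f(\xi)$ equals $|\xi|^{-1}$ times a sum of two integrals over these caps. Each integrand is $e^{-2\pi i\xi\cdot x}$ times a bounded linear function of the unit normal.

Split each cap with a smooth cutoff in the polar angle $\theta$, equal to one for $\theta\le1/4$ and to zero for $\theta\ge1/2$. The piece at the pole is $O(|\xi|^{-(D-1)/2})$ by the first fact.

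For the other piece, integrate first over the $(D-2)$-sphere at angle $\theta$. By Bessel asymptotics, or directly when $D=2$, we obtain
$$\sum_\pm\int_{1/4}^{\theta_0}e^{-2\pi ir|\xi|\cos(\theta\pm\alpha)}a_\pm(\theta)\,d\theta,\qquad\|a_\pm\|_{C^1}\le C(1+|\xi'|)^{-(D-2)/2}.$$
Here $\alpha\in[0,\pi]$ is the angle between $\xi$ and the axis of the cap. Apply van der Corput's lemma on a bounded number of subintervals.

- If $\sin\alpha\le1/10$, then $|\sin(\theta\pm\alpha)|\ge c$ throughout. The integral is $O(|\xi|^{-1}(1+|\xi'|)^{-(D-2)/2})$.
- Otherwise $|\xi'|\ge|\xi|/10$. At each point, the first or second derivative of the cosine has absolute value at least $1/2$. The integral is $O(|\xi|^{-1/2}|\xi|^{-(D-2)/2})$.

This proves (13).

The first term of (13) is handled by (12), and for $D\le3$ it dominates the second. Let $D\ge4$, and put $s'=\frac{D+1}{D-1}$, the exponent conjugate to $s$. Then $(D-2)s'>D-1$, so comparison with an integral gives
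$$\sum_{\xi\in\Lambda_T}(1+|\xi'|)^{-(D-2)s'}\le CT.$$
By Hölder's inequality, $\omega_\xi\le1$ and (11),
$$\sum_{\xi\in\Lambda_T}\frac{\omega_\xi}{|\xi|^4(1+|\xi'|)^{D-2}}\le CT^{-4}\,T^{1/s'}\big(L^3T^D(hT)^s\big)^{1/s}\le CL^3h\,T^{-4/(D+1)}.$$
The sum over dyadic $T$ is at most $CL^3h$. ■

**Proof of Lemma 5.1.** By (1) and the location of the Bessel zeros, every nonzero $\xi\in\Gamma$ has $2r|\xi|-\frac{D-1}4$ within $C(\vartheta+1/|\xi|)$ of an integer.

We count such $\xi$ with $U\le|\xi|_\infty<2U$, for dyadic $U\le T$. At the cost of a factor $D$, assume $|\xi_2|=|\xi|_\infty$. Fix $\xi_2,\dots,\xi_D$, and let
$$\Phi(t)=2r\sqrt{t^2+\xi_2^2+\dots+\xi_D^2}.$$
Then $\Phi''\asymp1/U$ on $|t|<2U$.

An exponential sum of length $P$ whose phase has second derivative of order $\beta$ is $O(P\beta^{1/2}+\beta^{-1/2})$ (Graham & Kolesnik, 1991, Theorem 2.2). Hence, for $j\ge1$,
$$G_j=\Big|\sum_{|t|<2U}e^{2\pi ij\Phi(t)}\Big|\le C\sqrt{jU}.$$

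By the Erdős–Turán inequality (Montgomery, 1994, Chapter 1), for every integer $J\ge1$, the number of these $t$ with $\Phi(t)$ in a given interval of length $\ell$ modulo one is at most
$$C\Big(U\ell+\frac UJ+\sum_{j\le J}\frac{G_j}j\Big).$$
With $\ell=C(\vartheta+1/U)$ and $J=\lceil U^{1/3}\rceil$, this is at most $C(\vartheta U+U^{2/3})$. There are $O(U^{D-1})$ choices of the other coordinates. Summing over dyadic $U\le T$, and adding one for $\xi=0$, gives $C(\vartheta T^D+T^{D-1/3})$. ■
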